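# Towards Arbitrarily Deep Multilevel Optimization: A Sharp Threshold for Well-Posedness

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient methods for $n$-level optimization require every level to have a unique, smooth best response. This property is normally assumed. We determine when it follows from the objectives themselves. Suppose that each level solves a strongly convex, diagonally dominant problem and is coupled to later levels with strength $\varepsilon$. Suppose also that it remembers the decision made $a$ levels earlier with weight $w_a$, and that its $j$-th derivatives are bounded by $M_j$, where $M$ is log-convex. Up to factors independent of depth and dimension, the largest coupling at which all such problems are well posed is
$$\min_{1\le j<n}\left(\frac{j!}{M_{j+2}\,w_1\cdots w_{j-1}}\right)^{1/j}.$$
Hence a fixed coupling is admissible at every depth if and only if $M_jw_1\cdots w_{j-1}\le C^jj!$ for some $C$. Without fading memory this means analyticity, and under polynomial fading it means Gevrey regularity. Below the threshold, a single-loop gradient method solves all levels at once, with a convergence rate independent of depth.

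## 1 Introduction

A multilevel problem describes a sequence of decisions, each of which anticipates the optimal reactions of the later ones. Gu and Chen [1] extend implicit differentiation from two levels to $n$. Like Sato et al. [2], they take the lower-level solutions to be singletons. Their general convergence bound after $N$ steps is $\mathcal O(n^nJ^{n+1}/N)$, where $J$ is assumed to bound, among other things, the derivatives of the best responses. They suggest that these derivatives should be controllable through the objectives, and they name singular Hessians and large $n$ as obstacles.

These issues have a common cause. Eliminating a level differentiates the responses below it, so the curvature of the first level depends on derivatives of order $n+1$ of the last objective. Strong convexity of the original objectives does not survive this process automatically. We therefore ask: *for which objectives does a deep hierarchy have the responses that implicit differentiation needs?*

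This paper answers the question with matching bounds at every depth (Theorem 4.1). The answer is a trade-off between smoothness and memory, and it gives a necessary and sufficient condition for arbitrary depth (Corollary 4.2). Under that condition and a depth-independent bound on the coupling, the factor $n^nJ^{n+1}$ is replaced by a constant (Theorem 4.3).

The proof expresses every decision as a function of the *deviations* of earlier levels from their best responses (Section 3). In these coordinates the optimality conditions involve only derivatives that use each level at most once. The resulting equations also give a single-loop algorithm (Theorem 4.4). Section 5 shows that the Stackelberg benchmark of [1] is exceptional: among smooth, uniformly decreasing demand curves, only affine ones are well posed at all depths.

## 2 Background

### 2.1 Multilevel Optimization and Implicit Differentiation

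Level $k\in\{1,\dots,n\}$ chooses $x_k\in\mathbb R^{d_k}$ and has a $C^\infty$ objective $f_k(x_1,\dots,x_n)$. We write $\partial_k$ for differentiation in $x_k$. Vectors carry Euclidean norms, and multilinear maps carry operator norms.

The reduced objectives $F_k$ and responses $g_k$ are defined backwards. Starting from $F_n=f_n$, let
$$g_k(x_{<k})=\operatorname*{arg\,min}_{x_k}F_k(x_{<k},x_k),$$
and obtain $F_{k-1}(x_{\le k-1})$ by substituting $g_k,\dots,g_n$ into $f_{k-1}$.

The problem is **well posed** if, for $k=n,\dots,1$ and every $x_{<k}$, this minimizer exists and is unique. Level $k$ is **regular** if $F_k$ is defined and smooth, with $\partial_k^2F_k\succeq cI$ for some $c>0$. At a regular level, $g_k$ is smooth and
$$Dg_k=-(\partial_k^2F_k)^{-1}\partial_{<k}\partial_kF_k.$$
This is the formula of [3] that is applied recursively in [1]. We call $\nabla F_1$ the hypergradient.

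### 2.2 Coupling, Memory and Smoothness

We separate the part of each objective that depends on later levels:
$$f_k(x)=h_k(x_1,\dots,x_k)+\varepsilon\,\varphi_k(x_1,\dots,x_n),\qquad \varepsilon>0. \tag{1}$$

A **memory kernel** is a positive sequence with
$$1=w_0\ge w_1\ge\cdots,\qquad w_aw_b\le w_{a+b}.$$
Examples are $w_a=1$, $w_a=(1+a)^{-\alpha}$ and $w_a=\lambda^a$. Put $w_a=1$ for $a<0$, and $W_j=w_1\cdots w_{j-1}$, with $W_1=1$. We measure derivatives at level $k$ by
$$[\psi]_{k,j}=\sup_x\sum_{i_1,\dots,i_j}\frac{\|\partial_{i_1}\cdots\partial_{i_j}\psi(x)\|}{w_{k-i_1}\cdots w_{k-i_j}}.$$

Fix $\gamma\in(0,1/2]$ and a sequence $1\le M_1\le M_2\le\cdots$ with $M_2\ge3$.

**Definition 2.1.** The class $\mathcal P_n(\varepsilon)$ consists of the $n$-level problems (1), in any dimensions, such that for every $k$:

1. $\partial_k^2h_k\succeq I$ everywhere;
2. $\sum_{i<k}\|\partial_i\partial_kh_k\|/w_{k-i}\le1-\gamma$ everywhere;
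3. $[h_k]_{k,j}\le M_j$ for $j\ge2$, and $[\varphi_k]_{k,j}\le M_j$ for $j\ge1$.

The first two conditions say that the hierarchy would be stable if no level looked ahead. The functions $h_k$ need not be close to quadratic, and every objective may depend on every variable. No condition involves a response or a reduced objective.

We call $M$ **log-convex** if $M_{j+1}/M_j$ is nondecreasing. This is the usual normalization for Denjoy–Carleman classes of smooth functions.

## 3 Gradient-based Algorithm in Deviation Coordinates

### 3.1 The Trilevel Case

Let each level add a small deviation $e_k\in\mathbb R^{d_k}$ to its planned decision. Keeping the terms that are at most linear in each deviation gives
$$X_1=x+e_1,\qquad X_2=y+Y_1e_1+e_2,\qquad X_3=z+Z_1e_1+Z_2e_2+Z_{12}[e_1,e_2]+e_3.$$
Level $k$ must gain nothing, to first order, from its own deviation, whatever the earlier deviations are. Thus the following coefficients vanish:

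- the coefficient of $e_1$ in $f_1(X)$;
- those of $e_2$ and $e_1e_2$ in $f_2(X)$;
- those of $e_3$, $e_1e_3$, $e_2e_3$ and $e_1e_2e_3$ in $f_3(X)$.

These are seven equations for the seven unknown tensors. No coefficient of a square $e_i^2$ is needed.

### 3.2 The Multilevel Case

For a smooth map $Z(e_1,\dots,e_n)$ and $S\subseteq\{1,\dots,n\}$, let $Z_S$ be the multilinear map $(\prod_{i\in S}\partial_{e_i})Z(0)$. The family $(Z_S)_S$ is the **jet** of $Z$, and we identify it with the corresponding multi-affine polynomial. By the product and chain rules, the jet of a product, or of a composition $\psi(Z)$ with smooth $\psi$, depends only on the jets of the arguments.

A **profile** is a tuple $G=(G_1,\dots,G_n)$, where $G_k$ is an $\mathbb R^{d_k}$-valued jet in $e_1,\dots,e_{k-1}$. Put $X_k=G_k+e_k$ and define the jet
$$R_k(G)=\nabla_{e_k}\,f_k(X)\big|_{e_k=\dots=e_n=0}. \tag{2}$$
Its coefficient at $S$ is $f_k(X)_{S\cup\{k\}}$.

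**Lemma 3.1.** *Suppose levels $m,\dots,n$ are regular. Then $R_k(G)=0$ for all $k\ge m$ if and only if $G_k=g_k(X_{<k})$ as jets for all $k\ge m$. If this holds with $m=2$, then $R_1(G)=\nabla F_1(G_1)$.*

All proofs are in Appendix A.

**High-level idea.** In (2), unknown functions are never composed with one another. A high derivative of $f_k$ is applied to perturbations that come from disjoint sets of levels. These sets cannot all be recent, so a product of $j$ perturbations gains the factor $w_1\cdots w_{j-1}$. This gain offsets the growth of $M_j/j!$.

**Algorithm.** We take simultaneous gradient steps on the coefficients, keeping those of order at most $s$ within a window of $L$ levels.

> **Algorithm 1: Single-loop multilevel descent**
>
> **Input:** a point $x^0$, an order $s\ge0$, a window $L\ge0$ and an iteration count $N$.
>
> 1. Set each $G_k$ to the constant $x_k^0$.
> 2. Repeat $N$ times, simultaneously for all $k$ and all $S\subseteq\{\max(1,k-L),\dots,k-1\}$ with $|S|\le s$:
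> $$(G_k)_S\leftarrow(G_k)_S-M_2^{-1}R_k(G)_S.$$
> 3. Return $x_k^N=(G_k)_\emptyset$ for every $k$.
>
> To estimate $\nabla F_1(x_1)$, hold $G_1=x_1$ fixed and return $R_1(G)$.

There are no nested solves or matrix inversions. For $s=0$, this is simultaneous descent on the partial gradients.

## 4 Theoretical Analysis

### 4.1 The Critical Coupling

For $n\ge2$, define
$$A_n=\max_{1\le j<n}\left(\frac{M_{j+2}W_j}{j!}\right)^{1/j},\qquad \varepsilon_n=\frac{\gamma^3}{2^{11}M_2^2A_n}.$$

**Theorem 4.1.** *Let $n\ge2$.*

*(a) If $\varepsilon\le\varepsilon_n$, every problem in $\mathcal P_n(\varepsilon)$ is well posed. Its responses are smooth, and at every level and every point*
$$\tfrac34I\preceq\partial_k^2F_k\preceq(M_2+\tfrac14)I. \tag{3}$$

*(b) If $M$ is log-convex and $\varepsilon>54M_2/(w_1^2A_n)$, then $\mathcal P_n(\varepsilon)$ contains a problem with scalar variables that is not well posed.*

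The critical coupling is therefore $\Theta(1/A_n)$, with constants depending only on $M_2$, $\gamma$ and $w_1$.

**Corollary 4.2.** *For log-convex $M$, the following are equivalent.*

1. *For some $\varepsilon>0$, every problem in $\bigcup_n\mathcal P_n(\varepsilon)$ is well posed.*
2. *For some $\varepsilon>0$, every such problem is well posed and satisfies (3).*
3. *There is a constant $C$ such that $M_jW_j\le C^jj!$ for all $j\ge1$.*

Substituting standard sequences gives the following table. Here $B\ge2$, $0<\lambda<1$ and $\alpha,\sigma,\theta\ge0$ are fixed.

| Memory $w_a$ | Derivative bounds $M_j$ | Order of the critical coupling | Bounded away from zero iff |
|---|---|---|---|
| $1$ | $B^j(j!)^{1+\sigma}$ | $n^{-\sigma}$ | $\sigma=0$ |
| $(1+a)^{-\alpha}$ | $B^j(j!)^{1+\sigma}$ | $n^{-(\sigma-\alpha)_+}$ | $\sigma\le\alpha$ |
| $\lambda^a$ | $B^jj!\,\lambda^{-\theta j^2}$ | $\lambda^{(\theta-1/2)_+n}$ | $\theta\le1/2$ |

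In particular, uniform bounds on derivatives of all orders do not suffice for arbitrary depth, even when memory fades exponentially.

### 4.2 Convergence Analysis

We first consider the outer gradient descent of [1]. The first objective need not be convex or weakly coupled.

**Theorem 4.3.** *Take a problem in $\mathcal P_n(\varepsilon)$ with $\varepsilon\le\varepsilon_n$. Replace $f_1$ by any smooth function with $[f_1]_{1,1}\le M_1$ and $[f_1]_{1,2}\le M_2$. Then $\nabla F_1$ is Lipschitz with constant $\Lambda=512M_2^2A_n/\gamma^2$. Gradient descent with step $1/\Lambda$ satisfies*
$$\frac1N\sum_{t<N}\|\nabla F_1(x_1^t)\|^2\le\frac{2\Lambda\,(F_1(x_1^0)-\inf F_1)}N.$$

Under the condition of Corollary 4.2, $\Lambda$ is bounded independently of $n$. The next theorem removes the need for exact lower-level solutions.

**Theorem 4.4.** *Take a problem in $\mathcal P_n(\varepsilon)$ with $\varepsilon\le\varepsilon_n$. Let $x^*$ be its solution and $\Delta=\max_k\|x_k^0-x_k^*\|$. Algorithm 1 satisfies*
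$$\max_k\|x_k^N-x_k^*\|\le\Big(1-\frac{\gamma}{2M_2}\Big)^N(\Delta+1)+\max\Big\{\Big(\frac{\varepsilon}{\varepsilon_n}\Big)^{s+1},\,w_{L+1}\Big\}. \tag{4}$$
*The term $w_{L+1}$ is omitted if $L\ge n-1$. If $G_1=x_1$ is held fixed, the same bound holds with $x^*$ consisting of $x_1$ and the responses to it. In that case the right side also bounds $\|R_1(G)-\nabla F_1(x_1)\|$.*

### 4.3 Complexity of Calculating Gradients

Let $d=\max_kd_k$. Algorithm 1 stores at most $nd\min\{(1+Ld)^s,(1+d)^L\}$ scalars. Each is updated using one mixed derivative in at most $s+1$ scalar deviations. If the objectives are programs built from arithmetic and elementary smooth functions, nested forward differentiation [4] computes this derivative at the cost of $2^{\mathcal O(s)}$ objective evaluations.

For $\varepsilon\le\varepsilon_n/2$ and accuracy $\delta\le1/2$, it suffices to take $s=\mathcal O(\log(1/\delta))$ and $N=\mathcal O((M_2/\gamma)\log((\Delta+1)/\delta))$. The cost of one iteration, in objective evaluations, is then:

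- $(nd)^{\mathcal O(\log(1/\delta))}$ for any kernel;
- linear in $n$, for fixed $\delta$ and $d$, whenever $w_a\to0$;
- $n\,(1/\delta)^{\mathcal O(\log(1+d))}$ for $w_a=\lambda^a$ with fixed $\lambda<1$.

The algorithm uses derivatives of order at most $s+1$. No formula in these derivatives at the lower-level solution can improve the power of $\varepsilon$ in (4).

**Proposition 4.5.** *Let $M$ be log-convex, $\varepsilon\le\varepsilon_n$ and $0\le s\le n-2$. There are two problems in $\mathcal P_n(\varepsilon)$ in which all responses to $x_1=0$ are zero and the objectives agree to order $s+1$ at the origin, but the values $\nabla F_1(0)$ differ by*
$$\frac{M_{s+2}W_{s+2}}{2M_2(s+2)^{s+2}}\;\varepsilon^{s+1}.$$

## 5 Examples

**Continual learning with look-ahead.** Let $\ell_k$ be an average logistic loss for task $k$, with features of norm at most one. Put $x_0=0$ and
$$f_k=\ell_k(x_k)+\tfrac38\|x_k\|^2+\tfrac18\|x_k-x_{k-1}\|^2+\varepsilon\sum_{l>k}2^{k-l}\ell_k(x_l).$$
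Each learner stays near its predecessor and anticipates how its successors will perform on its own task.

The logistic sigmoid is bounded by one on the strip $|\operatorname{Im}z|\le\pi/2$, so Cauchy's estimate gives $\|D^j\ell_k\|\le(j-1)!$. Definition 2.1 therefore holds with $w_a=2^{-a}$, $\gamma=1/2$ and $M_j=2\,j!$, and $A_n=12$ for all $n\ge2$. One positive coupling works for every number of tasks, every dimension and every such dataset.

**Generalized Stackelberg model.** The first benchmark of [1] separates by coordinates. Its scalar $n$-level version is
$$f_k(x)=-x_kP(x_1+\dots+x_n),\qquad x_k\in\mathbb R, \tag{5}$$
with $P(X)=1-X$. Here the coupling is unbounded and diagonal dominance fails. In this setting even analyticity does not suffice.

**Proposition 5.1.** *Let $P\in C^\infty(\mathbb R)$ satisfy $\sup P'<0$. Then (5) is well posed for every $n$ if and only if $P$ is affine.*

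For example, $P(X)=1-X+10^{-6}\sin X$ is ill posed at some finite depth.

## 6 Related Work

For two levels, Ghadimi and Wang [5] derive the smoothness of $F_1$ from bounds on the objectives. The multilevel methods in [1, 2] assume unique responses, and the trilevel analysis of Giovannelli et al. [6] assumes strong convexity of the reduced middle objective. Wang and Ma [7] study implicit multilevel compositions, including strongly convex minimization chains, with condition-number estimates stated for fixed depth. Bolte et al. [8] show how pathological smooth bilevel problems can be without lower-level regularity. We know of no earlier matching bounds on the coupling that preserves regularity as depth grows.

Derivatives of increasing order also arise in dynamic games. Laine et al. [9] and Khan et al. [10] discard higher policy derivatives in their quasi-policy approximations. Krusell et al. [11] truncate a related hierarchy of derivatives in a time-inconsistent savings problem. The order cutoff in Algorithm 1 follows this idea, and Theorem 4.4 gives our version an error bound uniform in depth.

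Our deviation coordinates resemble disturbance-feedback parametrizations in control [12]. The jets are those of nested automatic differentiation [4], and the estimates adapt the classical method of majorants. Proposition 5.1 combines Hinnosaar's inverted best-response recursion [13] with Bernstein's theorem. Hinnosaar [14] characterizes linear demand by a different property, the independence of the leaders' quantities from the number of followers.

## 7 Conclusion

**Summary.** The coupling that an $n$-level hierarchy can tolerate is determined, up to constants, by the single quantity $A_n$. Arbitrary depth is possible exactly when fading memory compensates for derivative growth beyond the analytic rate. In that regime, the conditioning and the iteration count of a single-loop method are independent of depth.

**Limitations and Future Directions.** The threshold is a worst-case statement about $\mathcal P_n(\varepsilon)$, and structured problems can be well posed at larger couplings. The constants are not optimized: the two bounds differ by a factor of order $M_2^3/(\gamma^3w_1^2)$. Algorithm 1 stores tensors, so high accuracy is expensive in high dimension. A reverse-mode version and an extension to constrained levels remain open. We report no numerical experiments.

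## References

[1] Y. Gu and X. Chen. Towards differentiable multilevel optimization: A gradient-based approach. arXiv:2410.11312, 2024.

[2] R. Sato, M. Tanaka and A. Takeda. A gradient method for multilevel optimization. NeurIPS, 2021.

[3] S. Gould et al. On differentiating parameterized argmin and argmax problems with application to bi-level optimization. arXiv:1607.05447, 2016.

[4] A. Griewank and A. Walther. *Evaluating Derivatives*, 2nd ed. SIAM, 2008.

[5] S. Ghadimi and M. Wang. Approximation methods for bilevel programming. arXiv:1802.02246, 2018.

[6] T. Giovannelli, G. D. Kent and L. N. Vicente. A stochastic gradient method for trilevel optimization. Preprint, 2025.

[7] X. Wang and S. Ma. Fully first-order optimization for implicit multilevel compositions via recursive perturbations. arXiv:2610.25670, 2026.

[8] J. Bolte, Q.-T. Le, E. Pauwels and S. Vaiter. Geometric and computational hardness of bilevel programming. arXiv:2407.12372, 2024.

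[9] F. Laine, D. Fridovich-Keil, C.-Y. Chiu and C. Tomlin. The computation of approximate generalized feedback Nash equilibria. arXiv:2101.02900, 2021.

[10] H. Khan et al. Efficiently solving mixed-hierarchy games with quasi-policy approximations. arXiv:2602.01568, 2026.

[11] P. Krusell, B. Kuruşçu and A. A. Smith. Equilibrium welfare and government policy with quasi-geometric discounting. *Journal of Economic Theory* 105, 2002.

[12] P. Goulart, E. Kerrigan and J. Maciejowski. Optimization over state feedback policies for robust control with constraints. *Automatica* 42, 2006.

[13] T. Hinnosaar. Optimal sequential contests. arXiv:1802.04669, 2018.

[14] T. Hinnosaar. Stackelberg independence. arXiv:1903.04060, 2019.

[15] D. V. Widder. *The Laplace Transform*, Chapter IV. Princeton University Press, 1941.

## Appendix A. Theoretical Proofs

### A.1 The proof of Lemma 3.1

Suppose $G_l=g_l(X_{<l})$ for all $l>k$. After setting $e_{k+1}=\dots=e_n=0$, we have
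$$f_k(X)=F_k(X_{<k},G_k+e_k)$$
as jets. Neither $X_{<k}$ nor $G_k$ depends on $e_k$, so
$$R_k(G)=\partial_kF_k(X_{<k},G_k). \tag{6}$$

At a regular level, $\partial_kF_k(z,y)=Q(z,y)(y-g_k(z))$, where $Q$ is the average of $\partial_k^2F_k(z,\cdot)$ over the segment from $g_k(z)$ to $y$. Both $Q$ and $Q^{-1}$ are smooth. Hence the jet (6) vanishes if and only if $G_k=g_k(X_{<k})$. Backward induction from $k=n$ proves the equivalence, and (6) with $k=1$ proves the last claim. ∎

### A.2 Estimates for jets

Fix $n\ge2$ and write $A=A_n$, so that $A\ge M_3\ge M_2\ge3$. The estimates below apply to every depth up to $n$, with this same $A$.

For nonempty $S\subseteq\{1,\dots,k-1\}$, let $a_k(S)=k-\min S$ be its *age*, and put $a_k(\emptyset)=0$. For a jet $Z$ in $e_{<k}$ and $\rho>0$, define a weighted and an unweighted norm:
$$|Z|_{k,\rho}=\sum_S\frac{\rho^{|S|}\|Z_S\|}{w_{a_k(S)}},\qquad |Z|^\flat_\rho=\sum_S\rho^{|S|}\|Z_S\|\le|Z|_{k,\rho}.$$
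For profiles, let $\|G\|_\rho=\max_k|G_k|_{k,\rho}$ and $\|G\|^\flat_\rho=\max_k|G_k|^\flat_\rho$. A superscript $\circ$ removes constant terms.

**Lemma A.1.** *Let $B$ be a $j$-linear map and let $Z_1,\dots,Z_j$ be jets in $e_{<k}$. In either norm, $|B(Z_1,\dots,Z_j)|\le\|B\|\prod_i|Z_i|$. If all the constant terms vanish, then*
$$|B(Z_1,\dots,Z_j)|_{k,\rho}\le W_j\,\|B\|\prod_i|Z_i|_{k,\rho}.$$

*Proof.* The coefficient at $S$ is the sum of $B((Z_1)_{S_1},\dots,(Z_j)_{S_j})$ over ordered disjoint decompositions $S=S_1\sqcup\dots\sqcup S_j$. The age of $S$ is the largest age of a part. Since $w\le1$, the first claim follows.

If all parts are nonempty, their minima are distinct. Their ages can therefore be ordered as $1\le a_1<\dots<a_j$, and $a_i\ge i$. Thus
$$\frac1{w_{a_j}}=\frac{w_{a_1}\cdots w_{a_{j-1}}}{w_{a_1}\cdots w_{a_j}}\le\frac{W_j}{w_{a_1}\cdots w_{a_j}}.$$
Summing over the parts proves the second claim. ∎

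A superscript $k$ will denote restriction to $e_k=\dots=e_n=0$. For a profile $H$ and $l>k$, put $J_l^k(H)=(\partial_{e_k}H_l)^k$. Both $H_i^k$ and $J_l^k(H)$ are jets in $e_{<k}$, and we measure them at level $k$.

**Lemma A.2.** *In either norm, for all $i$ and all $l>k$,*
$$w_{k-i}|H_i^k|\le\|H\|,\qquad |J_l^k(H)|\le\|H^\circ\|/\rho.$$

*Proof.* The unweighted claims are immediate. For the first weighted claim, constant terms are covered by $w\le1$. Consider a nonempty set with minimum $m$. If $i<k$, use $w_{k-i}w_{i-m}\le w_{k-m}$. If $i\ge k$, use $w_{k-i}=1$ and $w_{i-m}\le w_{k-m}$.

For the second claim, the coefficient of $J_l^k(H)$ at $S$ is $(H_l)_{S\cup\{k\}}$, and $a_k(S)\le a_l(S\cup\{k\})$. ∎

**Lemma A.3.** *Suppose $\|G^\circ\|_\rho+\rho\le t\le1/(2A)$. For $\psi\in\{h_k,\varphi_k\}$,*
$$\sum_{i,l}\frac{|(\partial_i\partial_l\psi(X^k))^\circ|_{k,\rho}}{w_{k-i}w_{k-l}}\le2At,\qquad \sum_l\frac{|(\partial_l\psi(X^k))^\circ|_{k,\rho}}{w_{k-l}}\le2M_2t.$$

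*Proof.* For $i<k$ we have $w_{k-i}|e_i|_{k,\rho}=\rho$. Together with Lemma A.2, this gives $|(X_i^k)^\circ|_{k,\rho}\le t/w_{k-i}$ for every $i$.

Expand each derivative of $\psi$ by Taylor's formula about the constant term of $X^k$. As a jet, the expansion ends at degree $k-1$, because there are only $k-1$ deviations. By Lemma A.1 and Definition 2.1, the first sum is at most
$$\sum_{j=1}^{k-1}\frac{M_{j+2}W_j}{j!}t^j\le\sum_{j\ge1}(At)^j\le2At\le1.$$
Since $W_{j+1}\le W_j$, the second sum is at most
$$\sum_{j=1}^{k-1}\frac{M_{j+1}W_j}{j!}t^j\le M_2t+t\sum_{j=1}^{k-2}\frac{M_{j+2}W_j}{j!}t^j\le(M_2+1)t\le2M_2t.\qquad∎$$

Now set
$$b=\frac{\gamma}{16A},\qquad r=\frac{\gamma b}{8M_2},\qquad \eta=\frac1{M_2},\qquad q=1-\frac{\eta\gamma}2.$$
Then $r\le b\le1$ and $\varepsilon_n=\gamma r/(16M_2)\le1$. Define
$$\mathcal B=\{G:\|G^\circ\|_r\le b\},\qquad T(G)_k=G_k-\eta R_k(G).$$
The set $\mathcal B$ is closed and convex, and it places no restriction on constant terms. With the convention $J_k^k(G)=I$, the chain rule gives
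$$R_k(G)=\partial_kh_k(X^k)+\varepsilon E_k(G),\qquad E_k(G)=\sum_{l\ge k}J_l^k(G)^\top\partial_l\varphi_k(X^k). \tag{7}$$

**Lemma A.4.** *Let $\varepsilon\le\varepsilon_n$ and $r\varepsilon/\varepsilon_n\le\rho\le r$. On $\mathcal B$, in either norm with parameter $\rho$, each $E_k$ is $(4M_2/\rho)$-Lipschitz and $T$ is $q$-Lipschitz. Moreover, $T(\mathcal B)\subseteq\mathcal B$.*

*Proof.* These are smooth maps between finite-dimensional spaces. It suffices to bound their derivatives at $G\in\mathcal B$ in a direction $H$ of norm one. Factors that depend on $G$ are estimated in the weighted norm, which dominates the unweighted one.

Lemma A.3 applies with $t=2b$, and its two bounds are at most $\gamma/4$ and $1$. Lemma A.2 gives $|J_l^k(G)|_{k,\rho}\le|J_l^k(G)|_{k,r}\le b/r$ for $l>k$. The same bound holds for $l=k$. Now
$$DE_k[H]=\sum_{l>k}J_l^k(H)^\top\partial_l\varphi_k(X^k)+\sum_{l\ge k}\sum_iJ_l^k(G)^\top\partial_i\partial_l\varphi_k(X^k)\,H_i^k.$$
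By Lemmas A.1–A.3,
$$|DE_k[H]|\le\frac{M_1+1}{\rho}+\frac br(M_2+1)\le\frac{4M_2}\rho.$$
In particular, $\varepsilon E_k$ is Lipschitz with constant at most $4M_2\varepsilon_n/r=\gamma/4$.

Let $x$ be the constant term of $G$. The derivative of $G_k-\eta\partial_kh_k(X^k)$ in direction $H$ is
$$\big(I-\eta\partial_k^2h_k(x)\big)H_k-\eta\sum_{i<k}\partial_i\partial_kh_k(x)\,H_i-\eta\sum_{i\le k}\big(\partial_i\partial_kh_k(X^k)\big)^\circ H_i.$$
The first term has norm at most $1-\eta$, because $I\preceq\partial_k^2h_k\preceq M_2I$. The second has norm at most $\eta(1-\gamma)$, by diagonal dominance and Lemma A.2. The third has norm at most $\eta\gamma/4$, by Lemma A.3. Adding $\eta\gamma/4$ for the term $\eta\varepsilon E_k$ gives $q$.

Finally, let $\bar G$ be the constant profile $x$. Then $J_l^k(\bar G)=0$ for $l>k$, and Lemma A.3 with $t=\rho=r$ gives
$$|R_k(\bar G)^\circ|_{k,r}\le(1+\varepsilon)\,2M_2r\le\gamma b/2.$$
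Therefore
$$\|T(G)^\circ\|_r\le\|T(G)-T(\bar G)\|_r+\|T(\bar G)^\circ\|_r\le qb+\eta\gamma b/2=b.\qquad∎$$

### A.3 The proofs of Theorems 4.1(a), 4.3 and 4.4

**The proof of Theorem 4.1(a).** Keep the constants above, and induct on the depth $m\le n$. Statements about lower levels are vacuous when $m=1$.

Freezing $x_1$ leaves a problem in $\mathcal P_{m-1}(\varepsilon)$. By induction, levels $2,\dots,m$ satisfy (3) for every $x_1$. The implicit function theorem, applied from the last level upwards, shows that their responses and reduced objectives are jointly smooth in all variables, including $x_1$. These levels are therefore regular, and $F_1$ is smooth.

Hold $G_1=x_1$ and apply $T$ to the other components. By Lemma A.4 and the contraction theorem, this map has a fixed point $G(x_1)\in\mathcal B$. For two values $x_1,x_1'$, let $D=\|G(x_1)-G(x_1')\|_r$. Every component of the difference other than the first has norm at most $qD$. Hence
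$$D=\|x_1-x_1'\|. \tag{8}$$
Lemma 3.1 and (7) give
$$\nabla F_1(x_1)=\nabla h_1(x_1)+\varepsilon E_1(G(x_1)).$$
By (8) and Lemma A.4, the last term is $(\gamma/4)$-Lipschitz in $x_1$. Since $I\preceq\nabla^2h_1\preceq M_2I$, level 1 satisfies (3). In particular, it has exactly one minimizer. ∎

**The proof of Theorem 4.3.** The lower levels, and hence $G(x_1)$, do not depend on $f_1$. We have $\nabla F_1=E_1(G(x_1))$, with $f_1$ in place of $\varphi_1$. Jets at level 1 are constants, so the estimate for $DE_1$ uses only two derivatives of $f_1$. By (8), the Lipschitz constant is at most $4M_2/r=\Lambda$.

A step of size $1/\Lambda$ decreases $F_1$ by at least $\|\nabla F_1\|^2/(2\Lambda)$. Summing over the steps proves the bound. ∎

**The proof of Theorem 4.4.** Let $G^*\in\mathcal B$ be the fixed point of $T$. By Theorem 4.1(a) and Lemma 3.1, its constant term is $x^*$.

Let $\Pi$ delete the coefficients that Algorithm 1 does not store. It increases neither norm and preserves $\mathcal B$. The iterates satisfy $G^{(t+1)}=\Pi T(G^{(t)})$, so they stay in $\mathcal B$.

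Take $\rho=r\varepsilon/\varepsilon_n$, and let $\xi$ be the maximum appearing on the right of (4). Every deleted set has size greater than $s$ or age greater than $L$. It therefore satisfies $\rho^{|S|}\le\xi\,r^{|S|}/w_{a_k(S)}$, which gives $\|G^*-\Pi G^*\|^\flat_\rho\le b\xi$. By Lemma A.4,
$$\|G^{(t+1)}-G^*\|^\flat_\rho\le q\,\|G^{(t)}-G^*\|^\flat_\rho+b\xi.$$
The initial distance is at most $\Delta+b$, and $b/(1-q)=M_2/(8A)\le1$. So the right side of (4) bounds $\|G^{(N)}-G^*\|^\flat_\rho$, and (4) follows. If $L\ge n-1$, no set is deleted because of its age.

When $G_1$ is held fixed, the same argument applies with $G^*=G(x_1)$. The hypergradient error is then $\varepsilon\|E_1(G^{(N)})-E_1(G^*)\|$, which is at most $(\gamma/4)\|G^{(N)}-G^*\|^\flat_\rho$. ∎

### A.4 The lower bounds

**Lemma A.5.** *Let $M$ be log-convex, $2\le m\le n$, $p\in\{1,2\}$ and $\nu=m+p-1$. For each $\varepsilon>0$ and $\sigma\in\{-1,1\}$, there is a scalar problem in $\mathcal P_n(\varepsilon)$ whose lower-level responses are unique for $x_1$ near zero, and for which*
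$$F_1(x_1)=\frac{x_1^2}2-\frac\sigma2\,\varepsilon^{m-1}c\,x_1^p+\mathcal O(|x_1|^{p+1}),\qquad c=\frac{M_\nu W_m\,w_{m-1}^{\,p-1}}{2M_2\,\nu^\nu}.$$

*Proof.* Put
$$\beta=\frac{M_\nu}{M_{\nu-1}},\qquad \zeta=\frac{M_\nu}{2M_2\beta^\nu},\qquad \beta_i=\frac{\beta w_{m-i}}\nu,$$
and define
$$\psi(x)=\zeta\sin^p(\beta_1x_1)\prod_{i=2}^m\sin(\beta_ix_i).$$
The objectives are
$$f_k=\frac{x_k^2}2-\varepsilon x_{k+1}\quad(k<m),\qquad f_m=x_m^2-\sigma\psi,\qquad f_k=\frac{x_k^2}2\quad(k>m). \tag{9}$$
Here $\varphi_k=-x_{k+1}$ for $k<m$, and $\varphi_k=0$ otherwise.

*Membership in the class.* The function $\psi$ has $\nu$ sine factors. Differentiating one of them and dividing by the corresponding memory weight contributes a factor $\beta/\nu$. The product rule gives $[\psi]_{m,j}\le\zeta\beta^j$. Log-convexity gives $M_\nu\beta^{j-\nu}\le M_j$ for all $j\ge1$, so
$$[\psi]_{m,j}\le M_j/(2M_2).$$
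In particular, $[\psi]_{m,2}\le1/2\le1-\gamma$. It follows that $\partial_m^2h_m\ge3/2$ and $[h_m]_{m,2}\le5/2\le M_2$. The remaining conditions of Definition 2.1 are immediate.

*The expansion.* The lower levels depend on $x_1$ only through $\tau=\sin^p(\beta_1x_1)$. We claim that for small $|\tau|$, each $g_k$ with $2\le k\le m$ is uniquely defined, smooth in $(\tau,x_2,\dots,x_{k-1})$, periodic in each $x_i$, and zero at $\tau=0$.

Argue backwards. The reduced objective at level $k$ is $x_m^2-\sigma\psi$ if $k=m$, and $x_k^2/2-\varepsilon g_{k+1}$ otherwise. In both cases it is a fixed quadratic plus a smooth periodic function that vanishes at $\tau=0$. By compactness, it is uniformly strongly convex in $x_k$ for small $|\tau|$. The implicit function theorem then proves the claim at level $k$.

Differentiating the optimality conditions at $\tau=0$ gives
$$\partial_\tau g_m=\frac{\sigma\zeta\beta_m}2\prod_{i=2}^{m-1}\sin(\beta_ix_i),\qquad \partial_\tau g_k=\varepsilon\,\partial_k\partial_\tau g_{k+1}\big|_{x_k=0}\quad(2\le k<m).$$
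Consequently,
$$g_2=\frac\sigma2\,\varepsilon^{m-2}\zeta\beta_2\cdots\beta_m\,\tau+\mathcal O(\tau^2).$$
Since $F_1=x_1^2/2-\varepsilon g_2$ and $\zeta\beta_1^p\beta_2\cdots\beta_m=c$, the expansion follows. ∎

**The proof of Theorem 4.1(b).** Let $j$ attain the maximum defining $A_n$. Apply Lemma A.5 with $m=j+1$, $p=2$ and $\sigma=1$.

We have $w_j\ge w_1^j$ and $(j+2)^{j+2}\le27^jj!$. The latter holds at $j=1$, and consecutive ratios of $(j+2)^{j+2}/j!$ are at most $2e$. Hence
$$c=\frac{A_n^j\,j!\,w_j^2}{2M_2(j+2)^{j+2}}\ge\Big(\frac{w_1^2A_n}{54M_2}\Big)^j.$$
The hypothesis gives $\varepsilon^jc>1$, so zero is a strict local maximum of $F_1$.

All objectives in (9) are even in $x_1$. If the problem were well posed, $F_1$ would be even and its unique minimizer would be zero. This is a contradiction. ∎

**The proof of Corollary 4.2.** By Theorem 4.1, each of the first two statements is equivalent to $\sup_nA_n<\infty$. Since $w_1^{2j+1}\le W_{j+2}/W_j\le1$ and $1\le(j+2)!/j!\le6^j$, this is equivalent to the third. ∎

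**The proof of Proposition 4.5.** Apply Lemma A.5 with $m=s+2$, $p=1$ and both signs $\sigma$. At $x_1=0$ all responses vanish. The function $\psi$ is a product of $s+2$ factors that vanish at the origin, so the two sets of objectives agree there to order $s+1$. The two values of $F_1'(0)$ differ by $\varepsilon^{s+1}c$. ∎

### A.5 The proof of Proposition 5.1

Let $Q$ be the zero of $P$, and let $v_0$ be the inverse of $t\mapsto P(Q-t)$. It is a smooth increasing bijection of $\mathbb R$, with $v_0(0)=0$ and $|v_0(p)|\le C|p|$ for some $C$. Define
$$V_k(p)=p\,v_k(p),\qquad v_{k+1}=V_k'.$$
Call $Q$ minus the sum of the decisions already made the *residual*.

Suppose (5) is well posed at every depth. We claim that each $v_k$ is an increasing bijection of $\mathbb R$ fixing zero, and that $k$ remaining levels facing residual $t$ produce the price $v_k^{-1}(t)$. This holds for $k=0$.

Assume it for $k$. A level with residual $t$ and $k$ followers obtains price $p$ by choosing the quantity $t-v_k(p)$. It therefore maximizes $tp-V_k(p)$. By well-posedness, the maximizer $\pi(t)$ is unique for every real $t$. Since $V_k(p)/|p|\to\infty$, the map $\pi$ is locally bounded. It has a closed graph, so it is continuous. Comparing the optimality inequalities at two residuals shows that it is nondecreasing.

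The first-order condition is $v_{k+1}(\pi(t))=t$. Thus $\pi$ is injective and has no finite limit as $t\to\pm\infty$. It is an increasing bijection with inverse $v_{k+1}$. Also $v_{k+1}(0)=v_k(0)=0$, which proves the claim.

It follows that $V_k\ge0$ for every $k$. Fix a sign and put $U(y)=V_0(\pm e^y)$. Since $V_{k+1}=pV_k'$,
$$U^{(k)}(y)=V_k(\pm e^y)\ge0\qquad(k\ge0,\ y\in\mathbb R).$$

Bernstein's theorem [15] states that a smooth function $u$ on $(0,\infty)$ with $(-1)^ku^{(k)}\ge0$ for all $k\ge0$ is the Laplace transform of a unique positive measure on $[0,\infty)$. Apply it to $u(t)=U(y_0-t)$ for every $y_0$. By uniqueness, there is a single positive measure $\mu$ such that
$$U(y)=\int_{[0,\infty)}e^{\theta y}\,\mathrm d\mu(\theta)\qquad(y\in\mathbb R).$$
We also have $U(y)\le Ce^{2y}$. Letting $y\to+\infty$ and $y\to-\infty$ shows that $\mu$ is concentrated at $\theta=2$. Hence $v_0$ is linear on each half-line. It is differentiable at zero, so it is linear, and $P$ is affine.

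Conversely, if $v_0(p)=\kappa p$ with $\kappa>0$, the same recursion gives $V_k(p)=2^k\kappa p^2$. Every level then has a unique optimum. ∎
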